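\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\tO}{\tilde{\Omega}}
\newcommand{\tw}{\tilde{\omega}}

\begin{document}

\title{\bf Least favorable designs for feasible weighted least squares estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A least squares estimate with fixed, misspecified weights is at least as efficient as the ordinary least squares (OLS) estimate on every design precisely when the weights are subscedastic. This condition concerns pairs of observations, and it does not say how much is lost when some pairs violate it. We ask for the largest ratio of the two generalized variances over all designs with $n$ observations and $p$ regressors, and we show that it is governed by a maximum weight matching of the observations. The matching gives the ratio exactly, for arbitrary error variances, if the weights take at most three values or if $\min(p,n-p)\le 2$. For arbitrary weights it gives the ratio to within a factor of $4$ per regressor, and to within $1.7\%$ per regressor if no weight exceeds twice another. These results follow from an extension of the Bloomfield--Watson--Knott inequality to arbitrary powers of two determinant ratios.
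\end{abstract}

\section{Introduction}\label{sec:intro}

The weights used in a regression analysis are seldom the correct ones. Observations may be sorted into a few grades of precision, or weighted according to a rough model for their variances, and some of them will be misjudged. An analyst who could have left the data unweighted will want to know what these mistakes can cost.

Consider the linear model
\[
y=X\beta+\varepsilon,\qquad \mathrm{E}[\varepsilon]=0,\qquad \mathrm{Cov}[\varepsilon]=\Omega=\diag(\omega_1,\dots,\omega_n),
\]
where the design $X\in\mathbb{R}^{n\times p}$ has rank $p$ and $1\le p<n$. Write $\mathcal{D}_+^n$ for the positive definite diagonal matrices of order $n$, and assume $\Omega\in\mathcal{D}_+^n$. Given fixed working variances $\tO=\diag(\tw_1,\dots,\tw_n)\in\mathcal{D}_+^n$, put $\Phi=\tO^{-1}=\diag(\phi_1,\dots,\phi_n)$. The \textit{feasible weighted least squares} (FLS) estimate $(X^\top\Phi X)^{-1}X^\top\Phi y$ has covariance matrix
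\[
H_X(\tO,\Omega)=(X^\top\Phi X)^{-1}X^\top\Omega\Phi^2X(X^\top\Phi X)^{-1}.
\]
Its generalized variance relative to that of the OLS estimate is
\begin{equation}\label{eq:R}
R_X(\tO,\Omega)=\frac{|H_X(\tO,\Omega)|}{|H_X(I_n,\Omega)|}
=\frac{|X^\top\Omega\Phi^2X|}{|X^\top\Omega X|}\left(\frac{|X^\top X|}{|X^\top\Phi X|}\right)^2 .
\end{equation}
This ratio is a continuous function of the column space of $X$, so it has a maximum. Our subject is the worst-case loss
\[
V_p=V_p(\tO,\Omega)=\max_X R_X(\tO,\Omega).
\]

The classical theory treats comparisons in which one of the two estimates is optimal. If $\Omega=I_n$ and $\tw_1\le\dots\le\tw_n$, the inequality of \citet{bw} and \citet{knott} states that
\begin{equation}\label{eq:bwk}
V_p=\prod_{i=1}^{q}\frac{(\tw_i+\tw_{n+1-i})^2}{4\tw_i\tw_{n+1-i}},\qquad q=\min(p,n-p).
\end{equation}
\citet{kr} give extensions of this inequality. \citet{rw} and \citet{gafarov} allow both estimates to be suboptimal, and construct procedures that are asymptotically no worse than either. They do not bound the loss of a given weighting.

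The closest work is that of \citet{bzl}, who determine when there is no loss at all. They prove that $V_p=1$ if and only if
\begin{equation}\label{eq:sub}
1\le \frac{\tw_i}{\tw_j}\le 2\frac{\omega_i}{\omega_j}-1\qquad\text{whenever }\omega_i\ge\omega_j,
\end{equation}
and they call such weights \textit{subscedastic}. Their proof also shows that $V_1$ is attained on two observations and that $V_p\le V_1^p$. The last bound charges every regressor for the worst pair of observations, even if only one observation has been weighted badly.

In this article we ask how the violations of \eqref{eq:sub} combine when there are several regressors. We find that they combine along disjoint pairs, so that each observation is charged once. The resulting formula is exact for up to three distinct weights and for $q\le2$, and it is correct up to an absolute constant per regressor in all cases. We do not prove that it is exact in all cases.

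Our method is adapted from \citet{huang}, who proves the Marcus--de Oliveira determinantal conjecture when one spectrum lies on a circle or a line. We borrow two ideas from that paper. One is to use the stationarity equations to find a direction in which the objective is flat. The other is to perturb the data so that such directions are severely restricted. The objective considered here is different, and its maximizers are built from blocks of order two.

Section \ref{sec:prop} introduces the matching formula and states the main theorems. Section \ref{sec:lm} applies them to a few misjudged observations and to the comparison of two weightings. Section \ref{sec:disc} describes the case that remains open. Proofs are collected in Appendix \ref{app}.

\section{Properties of least favorable designs}\label{sec:prop}

We begin with a single regressor $x$ that vanishes outside two observations $i$ and $j$. Label them so that $\tw_i\le\tw_j$, and put
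\[
L=\tw_j/\tw_i\ge1,\qquad r=\omega_i/\omega_j,\qquad \tau=x_j^2/x_i^2 .
\]
Then \eqref{eq:R} reduces to
\begin{equation}\label{eq:pair}
R_{ij}(\tau)=\frac{(\tau+rL^2)(\tau+1)^2}{(\tau+r)(\tau+L)^2},
\end{equation}
which equals $1$ at $\tau=0$ and at $\tau=\infty$. We call $\kappa_{ij}=\max_{0\le\tau\le\infty}R_{ij}(\tau)$ the \textit{loss} of the pair. It can be computed by solving a quadratic equation.

\begin{proposition}\label{prop:pair}
We have $\kappa_{ij}>1$ if and only if $L>1$ and $r(L+1)>2$, that is, if and only if the pair violates \eqref{eq:sub}. In that case $\kappa_{ij}=R_{ij}(\tau_*)$, where $\tau_*$ is the larger root of
\begin{equation}\label{eq:quad}
\{r(L+1)-2\}\tau^2-r(L-1)^2\tau+rL(L+1-2rL).
\end{equation}
\end{proposition}

Call a design \textit{paired} if its columns have pairwise disjoint supports, each of size one or two. At most $q=\min(p,n-p)$ of the supports can have size two. For a paired design all four matrices in \eqref{eq:R} are diagonal, so $R_X$ is a product over the columns, in which columns with a single nonzero entry contribute $1$. The largest value of $R_X$ among paired designs is therefore
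\begin{equation}\label{eq:W}
W_p=\max_{M}\prod_{\{i,j\}\in M}\kappa_{ij}.
\end{equation}
Here and below, $M$ ranges over the \textit{matchings} of size at most $q$, meaning the collections of at most $q$ disjoint pairs from $\{1,\dots,n\}$. After taking logarithms, \eqref{eq:W} is a maximum weight matching problem, which can be solved in polynomial time \citep{edmonds}.

Clearly $W_p\le V_p$. The difficulty is to show that a design gains nothing by sharing an observation among several regressors. The next theorem does this for a larger class of objectives. We write $A_{kj}$ for the $j$th diagonal entry of a matrix $A_k$.

\begin{theorem}\label{thm:det}
Let $A_1,A_2,A_3,A_4\in\mathcal{D}_+^n$, let $\alpha,\alpha'$ be nonzero real numbers, and put
\[
F(X)=\alpha\log\frac{|X^\top A_1X|}{|X^\top A_2X|}+\alpha'\log\frac{|X^\top A_3X|}{|X^\top A_4X|}.
\]
Suppose that one of the following conditions holds.
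\begin{enumerate}
\item[(a)] There is a real linear fractional function $\psi(t)=(m_1t+m_2)/(m_3t+m_4)$, with nonzero denominator at each $A_{3j}/A_{4j}$, such that $A_{1j}/A_{2j}=\psi(A_{3j}/A_{4j})$ for all $j$.
\item[(b)] $\min(p,n-p)\le2$.
\end{enumerate}
Then the maximum of $F$ over the $n\times p$ matrices of rank $p$ is attained at a paired design.
\end{theorem}

The objective in \eqref{eq:bwk} is the case $(A_1,A_2,A_3,A_4)=(\Phi^2,\Phi,\Phi,I_n)$, $\alpha=1$, $\alpha'=-1$ of condition (a). The ratio \eqref{eq:R} is the case $(\Omega\Phi^2,\Omega,\Phi,I_n)$, $\alpha=1$, $\alpha'=-2$. The true variances then cancel from condition (a), which asks only that $\phi^2$ agree with a linear fractional function of $\phi$ at the weights in use. This is always so at three points.

\begin{theorem}\label{thm:exact}
Let $\Omega,\tO\in\mathcal{D}_+^n$. If $\tO$ has at most three distinct diagonal entries, or if $\min(p,n-p)\le2$, then $V_p=W_p$.
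\end{theorem}

To treat arbitrary weights, we first compare $R_X(\tO,\Omega)$ with the value $R_X(\tO,\tO)$ that the working model predicts for it. The quotient of the two always satisfies condition (a).

\begin{proposition}\label{prop:short}
In the notation of \eqref{eq:pair}, let $s=\sqrt{rL}$ and $\bar\kappa_{ij}=(sL+1)^2/(s+L)^2$. For all $\Omega,\tO\in\mathcal{D}_+^n$,
\[
\max_X\frac{R_X(\tO,\Omega)}{R_X(\tO,\tO)}=\max_M\prod_{\{i,j\}\in M}\bar\kappa_{ij}.
\]
Moreover, $\bar\kappa_{ij}\le4\kappa_{ij}$.
\end{proposition}

A second way to use Theorem \ref{thm:det} is to approximate $\phi^2$ by a linear fractional function over the range of the weights. Together, the two approaches give a bound with no restriction on the weights, the variances or the dimensions.

\begin{theorem}\label{thm:general}
Let $\Omega,\tO\in\mathcal{D}_+^n$, let $\Lambda=\max_{i,j}\tw_i/\tw_j$, and put
\[
C(\Lambda)=\min\left\{4,\ \exp\left(\frac{(\Lambda-1)(\log\Lambda)^2}{12\sqrt{3\Lambda}}\right)\right\}.
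\]
Then
\[
W_p\le V_p\le C(\Lambda)^{\min(p,n-p)}\,W_p .
\]
\end{theorem}

Generalized variances are usually compared after taking $p$th roots. On that scale, the matching formula is always within a factor of $4$ of the worst case. Since $C(2)<1.017$ and $C(3)<1.07$, it is much closer when the weights vary moderately, however dispersed the true variances may be.

\section{Loss and gain in the linear model}\label{sec:lm}

Suppose that the weights are sensible apart from a few observations. Each pair in an optimal matching that contributes a loss must then use one of the exceptions, so the loss cannot keep growing with the number of regressors.

\begin{corollary}\label{cor:few}
Let $J$ be a set of $d$ observations.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:sub} holds for all $i,j\notin J$. Under either hypothesis of Theorem \ref{thm:exact}, $V_p\le V_1^d$. If $d=1$, then $V_p=V_1$.
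\item[(b)] Suppose that $\tw_j=g(\omega_j)$ for all $j\notin J$, where $g(\omega)$ is non-decreasing and $g(\omega)/\omega$ is non-increasing. Then, for every $p$ and any number of distinct weights, $W_p\le V_p\le4^dW_p\le(4V_1)^d$.
\end{enumerate}
\end{corollary}

The condition on $g$ is the sufficient condition for subscedasticity given by \citet{bzl}. It covers fractional powers of the variances, as well as variances regularized by adding a constant. In either part of the corollary, the bound $V_1^p$ grows exponentially in $p$ as soon as one pair violates \eqref{eq:sub}, while the actual loss is bounded in terms of $V_1$ and $d$.

In \eqref{eq:bwk} the least favorable design can be found greedily, by taking the worst pair, then the worst remaining pair, and so on. This fails when neither estimate is optimal. For example, let $n=4$, $p=2$ and
\[
\tO=\diag(1,1,2,2),\qquad \Omega=\diag(625,25,1,25).
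\]
Here $\kappa_{12}=\kappa_{34}=1$, and the other four pairs have $L=2$. As \eqref{eq:pair} increases with $r$, the worst pair is $\{1,3\}$. We have $\kappa_{13}\le4$ and $\kappa_{24}=9/8$, so a matching containing this pair has value at most $4.5$. On the other hand, $\kappa_{14}=\kappa_{23}\ge R_{14}(10)>2.6$. Theorem \ref{thm:exact} gives $V_2=\kappa_{14}\kappa_{23}>6.7$, and the optimal matching avoids the worst pair.

Finally, the reference estimate need not be OLS.

\begin{corollary}\label{cor:two}
For $\tO_1,\tO_2,\Omega\in\mathcal{D}_+^n$,
\[
\max_X\frac{|H_X(\tO_1,\Omega)|}{|H_X(\tO_2,\Omega)|}=V_p(\tO_1\tO_2^{-1},\Omega\tO_2^{-1}).
\]
Hence this maximum obeys the bounds of Theorem \ref{thm:general}, and it is given exactly by a matching if $\tO_1\tO_2^{-1}$ has at most three distinct diagonal entries.
\end{corollary}

One may thus start from arbitrary weights, rescale one or two groups of observations, and compute the exact worst-case effect of the revision. Taking $\tO_1=I_n$ gives the largest possible \textit{gain} over OLS, which is informative even when the weights are subscedastic.

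\section{Discussion}\label{sec:disc}

We conjecture that $V_p=W_p$ for all weights. Besides the cases in Theorem \ref{thm:exact}, equality is known when $W_p=1$, by \citet{bzl}, and when $\Omega$ is a multiple of the identity, by \eqref{eq:bwk}. The smallest case we leave open has $n=6$, $p=3$ and four distinct weights.

The obstruction is visible in the proof. Each of the two determinant ratios in Theorem \ref{thm:det} has its own flat direction, formed by dividing a row and a column of its gradient by differences of the quotients $A_{1j}/A_{2j}$ or $A_{3j}/A_{4j}$. Condition (a) allows one direction to serve for both ratios. We have not found a replacement for it when the quotients are $\phi_j^2$ and $\phi_j$ and there are four or more distinct weights.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:pair}}

\begin{proof}
The numerator of \eqref{eq:pair} exceeds the denominator by
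\[
\tau(L-1)\left[\{r(L+1)-2\}\tau+2rL-L-1\right].
\]
If $L>1$ and $r(L+1)>2$, this is positive for large $\tau$. If $r(L+1)\le2$, then $2rL\le4L/(L+1)\le L+1$, so it is never positive.

A pair with $L=1$ satisfies \eqref{eq:sub}. A pair with $L>1$ satisfies it if and only if $\omega_j>\omega_i$ and $L\le2/r-1$, and the second of these inequalities implies the first. This proves the first assertion.

The logarithmic derivative of $R_{ij}$ is
\[
\frac{2(L-1)}{(\tau+1)(\tau+L)}-\frac{r(L^2-1)}{(\tau+r)(\tau+rL^2)}.
\]
For $L>1$, its sign is opposite to that of \eqref{eq:quad}. When $\kappa_{ij}>1$, the maximum is interior and \eqref{eq:quad} has a positive leading coefficient. The maximum therefore occurs at the larger root.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

The argument rests on three lemmas. Put $(c_1,c_2,c_3,c_4)=(\alpha,-\alpha,\alpha',-\alpha')$, so that $F(X)=\sum_kc_k\log|X^\top A_kX|$. This is a smooth function on the compact manifold of $p$-dimensional subspaces of $\mathbb{R}^n$. Define
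\[
N_k=X(X^\top A_kX)^{-1}X^\top,\qquad K_k=N_kA_k,\qquad \ell_{kj}=(K_k)_{jj}.
\]
For all $k$ and $l$,
\begin{equation}\label{eq:NAN}
N_kA_kN_l=N_l=N_lA_kN_k .
\end{equation}
Let $X_S$ be the submatrix of $X$ with rows in a set $S$ of size $p$. By the Cauchy--Binet formula,
\[
\pi_k(S)=\frac{|X_S|^2\prod_{j\in S}A_{kj}}{|X^\top A_kX|}
\]
is a probability distribution, and the leverages satisfy
\begin{equation}\label{eq:lev}
\ell_{kj}=\frac{\partial\log|X^\top A_kX|}{\partial\log A_{kj}}=\sum_{S\ni j}\pi_k(S).
\end{equation}
In particular, whether $0<\ell_{kj}<1$ does not depend on $k$.

\begin{lemma}\label{lem:var}
Let $X_\epsilon=(I_n+\epsilon E)X$ with $E\in\mathbb{R}^{n\times n}$, and omit the index $k$. Then
\begin{align*}
\log\frac{|X_\epsilon^\top AX_\epsilon|}{|X^\top AX|}
&=2\epsilon\tr(KE)\\
&\quad+\epsilon^2\left[\tr\{NE^\top(A-ANA)E\}-\tr(KEKE)\right]+O(\epsilon^3),
\end{align*}
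and the derivative of $\ell_j$ at $\epsilon=0$ is $2\{(I_n-K)EK\}_{jj}$. At a maximizer of $F$,
\begin{equation}\label{eq:stat}
\alpha(K_1-K_2)+\alpha'(K_3-K_4)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The ratio of determinants is $|I_n+\epsilon N(AE+E^\top A)+\epsilon^2NE^\top AE|$. The expansion follows from $\log|I_n+B|=\tr(B)-\tr(B^2)/2+O(\|B\|^3)$. The derivative of $N$ is $(I_n-K)EN$ plus its transpose, which gives the derivative of $\ell_j=N_{jj}A_{j}$. At a maximizer, $\sum_kc_k\tr(K_kE)=0$ for every $E$, which is \eqref{eq:stat}.
\end{proof}

The next lemma is a second-order version of the penalization step in the proof of Theorem 1.1 of \citet{huang}.

\begin{lemma}\label{lem:dense}
Let $G(x,\theta)$ be smooth on $\mathcal{X}\times\mathbb{R}^m$, where $\mathcal{X}$ is a compact manifold. The following holds for a dense set of $\theta$. If $x_\epsilon$ is a smooth curve, $x_0$ maximizes $G(\cdot,\theta)$, and $G(x_\epsilon,\theta)$ has zero second derivative at $\epsilon=0$, then $\nabla_\theta G(x_\epsilon,\theta)$ has zero first derivative at $\epsilon=0$.
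\end{lemma}

\begin{proof}
Let $B$ be any closed ball, with center $\theta_0$. For large $\eta$, the function $G(x,\theta)-\eta\|\theta-\theta_0\|^2$ attains its maximum over $\mathcal{X}\times B$ at a point whose second coordinate $\theta_*$ is interior to $B$. If $x_0$ maximizes $G(\cdot,\theta_*)$, then
\[
(\epsilon,\theta)\mapsto G(x_\epsilon,\theta)-\eta\|\theta-\theta_0\|^2
\]
has a local maximum at $(0,\theta_*)$. Its Hessian there is negative semidefinite. If the diagonal entry for $\epsilon$ vanishes, so does the rest of that row. Thus $\theta_*$ has the stated property.
\end{proof}

The last lemma constructs the flat direction.

\begin{lemma}\label{lem:flat}
Assume condition (a), and let $X$ maximize $F$. Fix $i$, and suppose that $A_{ki}=1$ for all $k$ and that $t_j=A_{3j}/A_{4j}\ne1$ for $j\ne i$. Let $e$ be the $i$th standard basis vector, and put $\nu_k=N_ke$ and $\ell_k=\ell_{ki}$. Define $z,w\in\mathbb{R}^n$ by $z_i=w_i=0$ and
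\begin{equation}\label{eq:zw}
z_j=\frac{\nu_{3j}-\nu_{4j}}{t_j-1},\qquad
w_j=-\frac{A_{3j}\nu_{3j}-A_{4j}\nu_{4j}}{t_j-1}\qquad(j\ne i).
\end{equation}
Let $E=ze^\top+ew^\top$ and $X_\epsilon=(I_n+\epsilon E)X$. Then $F(X_\epsilon)$ has zero second derivative at $\epsilon=0$. For $j\ne i$, the derivative of $\ell_{3j}-\ell_{4j}$ at $\epsilon=0$ is $2A_{4j}P_j/(t_j-1)$, where
\begin{equation}\label{eq:P}
P_j=\{(1-\ell_4)t_j^2+\ell_4t_j\}\nu_{3j}^2-2t_j\nu_{3j}\nu_{4j}+(\ell_3t_j+1-\ell_3)\nu_{4j}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $K_ke=\nu_k$, $K_k^\top e=A_k\nu_k$ and $\nu_{ki}=\ell_k$. Omitting the index $k$, the two traces in Lemma \ref{lem:var} are
\begin{align*}
\tr\{NE^\top(A-ANA)E\}&=\ell\,z^\top(A-ANA)z+(1-\ell)w^\top Nw-2(\nu^\top Az)(\nu^\top w),\\
\tr(KEKE)&=(\nu^\top Az)^2+(\nu^\top w)^2+2\ell\,w^\top NAz .
\end{align*}
Put $v_k=w+A_kz$ and $\xi_k=N_kv_k$. The difference of the traces is then
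\[
w^\top N_kw+\ell_kz^\top A_kz-\ell_kv_k^\top N_kv_k-(\nu_k^\top v_k)^2 .
\]
By \eqref{eq:stat}, $\sum_kc_k(w^\top K_kz+\ell_kz^\top w)=0$. Adding these terms, we find that the coefficient of $\epsilon^2$ in $F(X_\epsilon)$ is $\sum_kc_kQ_k$, where
\[
Q_k=w^\top\xi_k+\ell_k(z-\xi_k)^\top v_k-(\nu_k^\top v_k)^2 .
\]

We show that $Q_1=Q_2$. By \eqref{eq:stat}, replacing the indices $3,4$ by $1,2$ in the numerators of \eqref{eq:zw} multiplies $(z,w)$ by $-\alpha'/\alpha$. Each $Q_k$ is a quadratic form in $(z,w)$, so we may make this replacement while proving $Q_1=Q_2$. By condition (a) and the normalization at $i$, there are real $\lambda_1,\lambda_2$ with
\[
\frac{A_{1j}}{A_{2j}}=\frac{1+\lambda_1(t_j-1)}{1+\lambda_2(t_j-1)}\qquad\text{for all }j.
\]
Put $\lambda=\lambda_1-\lambda_2$ and $D=\lambda_1A_2-\lambda_2A_1$. Then $A_{1j}-A_{2j}=(t_j-1)D_{jj}$ and $D_{ii}=\lambda$. Checking each coordinate gives
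\[
v_1=-D\nu_2+\lambda\ell_2e,\qquad v_2=-D\nu_1+\lambda\ell_1e .
\]
Let $\rho=\lambda_1\nu_1-\lambda_2\nu_2$. By \eqref{eq:NAN}, $N_1D\nu_2=N_2D\nu_1=\rho$, so
\begin{equation}\label{eq:xi}
\xi_1=-\rho+\lambda\ell_2\nu_1,\qquad \xi_2=-\rho+\lambda\ell_1\nu_2 .
\end{equation}
Let $u=\ell_2\nu_1-\ell_1\nu_2$, and note that $u_i=0$. The last two displays yield
\begin{gather*}
\nu_1^\top v_1=\nu_2^\top v_2,\qquad \xi_1-\xi_2=\lambda u,\qquad \ell_1v_1-\ell_2v_2=Du,\\
\ell_1\xi_1^\top v_1-\ell_2\xi_2^\top v_2=-\rho^\top Du .
\end{gather*}
Therefore $Q_1-Q_2=u^\top(\lambda w+Dz+D\rho)$. Now $\lambda w+Dz=\lambda_1v_2-\lambda_2v_1$, which equals $-D\rho$ plus a multiple of $e$. Since $u_i=0$, we obtain $Q_1=Q_2$.

The same calculation applies to the indices $3,4$ and the original $(z,w)$, with $(1,0)$ in place of $(\lambda_1,\lambda_2)$. It gives $Q_3=Q_4$, which proves the first assertion. In this case \eqref{eq:xi} becomes
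\[
\xi_3=-(1-\ell_4)\nu_3,\qquad \xi_4=-\nu_3+\ell_3\nu_4 .
\]
For $j\ne i$, Lemma \ref{lem:var} shows that the derivative of $\ell_{kj}$ is $2A_{kj}\nu_{kj}(z_j-\xi_{kj})$. The derivative of $\ell_{3j}-\ell_{4j}$ is thus
\[
2A_{4j}\left\{\frac{(t_j\nu_{3j}-\nu_{4j})(\nu_{3j}-\nu_{4j})}{t_j-1}
+t_j(1-\ell_4)\nu_{3j}^2-\nu_{3j}\nu_{4j}+\ell_3\nu_{4j}^2\right\}.
\]
Multiplying the expression in braces by $t_j-1$ gives \eqref{eq:P}.
\end{proof}

The column spaces of paired designs form a compact set. Hence the maximum of $F$ over paired designs is continuous in $A_1,\dots,A_4$, as is its maximum over all designs. In each part of the theorem it therefore suffices to treat a dense set of the matrices that satisfy the hypothesis.

\begin{proof}[Proof of Theorem \ref{thm:det} under condition (a)]
Perturb $A_3$ so that the quotients $A_{3j}/A_{4j}$ are distinct, and redefine $A_{1j}=A_{2j}\psi(A_{3j}/A_{4j})$. Next multiply both $A_{3j}$ and $A_{4j}$ by $\exp(\theta_j)$. This preserves the quotients and condition (a), and \eqref{eq:lev} gives $\partial F/\partial\theta_j=\alpha'(\ell_{3j}-\ell_{4j})$. We may assume that $\theta$ belongs to the dense set in Lemma \ref{lem:dense}.

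Let $X$ maximize $F$, and fix $i$. Multiplying each $A_k$ by a positive constant shifts $F$ by a constant and does not change $K_k$, so we may take $A_{ki}=1$. Lemmas \ref{lem:dense} and \ref{lem:flat} then give $P_j=0$ for every $j\ne i$.

Write $\langle f\rangle=\sum_{j\ne i}A_{4j}f_j$, with products of vectors taken entrywise. From \eqref{eq:NAN},
\begin{equation}\label{eq:mom}
\langle\nu_4^2\rangle=\ell_4(1-\ell_4),\qquad
\langle t\nu_3^2\rangle=\ell_3(1-\ell_3),\qquad
\langle t\nu_3\nu_4\rangle=\ell_4(1-\ell_3).
\end{equation}
We claim that $\nu_{4j}\ne0$ for at most one $j\ne i$. If $\ell_4\in\{0,1\}$, this follows from the first identity. Otherwise $\ell_3$ and $\ell_4$ both lie in $(0,1)$, and \eqref{eq:P} and \eqref{eq:mom} give
\begin{align*}
0=\langle P\rangle
&=(1-\ell_4)\langle t^2\nu_3^2\rangle+\ell_3\langle t\nu_4^2\rangle-\ell_4(1-\ell_3)^2-\ell_4^2(1-\ell_3)\\
&=(1-\ell_4)\left\langle\Big(t\nu_3-\frac{1-\ell_3}{1-\ell_4}\nu_4\Big)^2\right\rangle
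+\ell_3\left\langle t\Big(\nu_4-\frac{\ell_4}{\ell_3}\nu_3\Big)^2\right\rangle .
\end{align*}
Both squares must vanish at every $j\ne i$. If $\nu_{4j}\ne0$, it follows that
\[
t_j=\frac{\ell_4(1-\ell_3)}{\ell_3(1-\ell_4)} .
\]
The $t_j$ are distinct, so the claim holds.

As $i$ was arbitrary, each column of the symmetric matrix $N_4$ has at most one nonzero entry off the diagonal. After a permutation of the observations, $N_4$ is therefore block diagonal with blocks of order at most two. Its column space, which is that of $X$, is the column space of a paired design.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det} under condition (b)]
If $[X\ Z]$ is an orthogonal matrix, then $|X^\top AX|=|A|\,|Z^\top A^{-1}Z|$. Also, the orthogonal complement of the column space of a paired design is again of that form. The result for $p$ regressors thus implies the result for $n-p$, and we may take $p\le2$.

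Apply Lemma \ref{lem:dense} with all the $\log A_{kj}$ as parameters. By \eqref{eq:lev}, we may assume that the quotients $A_{3j}/A_{4j}$ are distinct and that every maximizer $X$ has the following property:
\begin{quote}
$(*)$ Along any smooth curve through $X$ on which $F$ has zero second derivative at $X$, every $\ell_{kj}$ has zero first derivative at $X$.
\end{quote}

\textit{Proportional rows.} Suppose that rows $i\ne j$ of a maximizer $X$ are nonzero and proportional. Choose $(h_i,h_j)\ne(0,0)$ so that the numbers $\bar h_k=h_i\ell_{ki}+h_j\ell_{kj}$ satisfy $\bar h_3=\bar h_4$. By \eqref{eq:stat}, also $\bar h_1=\bar h_2$. Multiply the two rows by $\sqrt{1+\epsilon h_i}$ and $\sqrt{1+\epsilon h_j}$. No nonzero minor $|X_S|$ contains both rows, so $|X^\top A_kX|$ is multiplied by $1+\epsilon\bar h_k$, and $F$ is unchanged.

The leverage $\ell_{ki}$ is multiplied by $(1+\epsilon h_i)/(1+\epsilon\bar h_k)$, and similarly for $j$. Property $(*)$ gives $h_i=h_j=\bar h_k$, and hence $\ell_{ki}+\ell_{kj}=1$. Every nonzero minor therefore contains one of the two rows, so the remaining rows have rank less than $p$.

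For $p=1$ this shows that $X$ has at most two nonzero entries. The theorem follows for $p=1$, and so for $n-p=1$. For $p=2$, the remaining rows span a line different from that of row $i$. At most two of them are nonzero, since deleting any two nonzero ones must again lower the rank. Thus $X$ is paired after a change of basis.

\textit{No proportional rows.} It remains to consider $p=2$ when no two nonzero rows are proportional. If there are two nonzero rows, $X$ is paired after a change of basis. If there are three, the case $n-p=1$ applied to those rows supplies a paired design that is at least as good. We show that there cannot be four or more.

Suppose that there are, and fix a nonzero row $i$. Then $0<\ell_{ki}<1$. We must have $\ell_{3i}\ne\ell_{4i}$. Otherwise \eqref{eq:stat} would give $\ell_{1i}=\ell_{2i}$, and rescaling row $i$ would leave $F$ constant while changing $\ell_{ki}$ to first order, contrary to $(*)$.

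Change basis so that row $i$ is $(0,1)$. The other nonzero rows have the form $x_j(1,\zeta_j)$, with $x_j\ne0$ and the $\zeta_j$ distinct. For a real $\sigma$, let $X_\epsilon$ have the rows
\[
\sqrt{1+2\sigma\epsilon}\,\big(\epsilon-2\sigma\epsilon^2,\ 1\big)
\qquad\text{and}\qquad
x_j\sqrt{1+\epsilon^2\zeta_j^2}\,\big(1,\ \zeta_j+\epsilon\zeta_j^2-\epsilon^2\zeta_j^3\big)
\]
in their place. The squared minors for $\{j,l\}$ and $\{i,j\}$ are multiplied, respectively, by
\begin{gather*}
(1+\epsilon^2\zeta_j^2)(1+\epsilon^2\zeta_l^2)\{1+\epsilon(\zeta_j+\zeta_l)-\epsilon^2(\zeta_j^2+\zeta_j\zeta_l+\zeta_l^2)\}^2,\\
(1+2\sigma\epsilon)(1+\epsilon^2\zeta_j^2)\{1-\epsilon\zeta_j-\epsilon^2(\zeta_j^2-2\sigma\zeta_j)+O(\epsilon^3)\}^2 .
\end{gather*}
In both products the terms of order $\epsilon^2$ cancel. They equal $1+2\epsilon g_S+O(\epsilon^3)$, where $g_{\{j,l\}}=\zeta_j+\zeta_l$ and $g_{\{i,j\}}=\sigma-\zeta_j$. So $|X^\top A_kX|$ is multiplied by $1+2\epsilon\bar g_k+O(\epsilon^3)$, where $\bar g_k=\sum_S\pi_k(S)g_S$.

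The number $\bar g_k$ is affine in $\sigma$ with slope $\ell_{ki}$, so we can choose $\sigma$ to make $\bar g_3=\bar g_4$. The first derivative of $F(X_\epsilon)$ vanishes at $\epsilon=0$, so $\bar g_1=\bar g_2$ as well. Hence $F(X_\epsilon)=F(X)+O(\epsilon^3)$, and $(*)$ and \eqref{eq:lev} give
\begin{equation}\label{eq:cond}
\sum_{S\ni j}\pi_k(S)(g_S-\bar g_k)=0\qquad\text{for all }j\text{ and }k.
\end{equation}

Fix $k$. Let $\bar\zeta$ be the mean of the $\zeta_j$ with weights $b_j=A_{kj}x_j^2$, and put
\[
d_j=\zeta_j-\bar\zeta,\qquad \mu_m=\sum_jb_jd_j^m,\qquad \gamma=\bar g_k-2\bar\zeta .
\]
Note that $\mu_1=0$. At row $i$, \eqref{eq:cond} says that $\sigma-\bar g_k=\bar\zeta$. At any other nonzero row $j$, it then says that
\[
-A_{ki}d_j+\sum_lb_l(d_j-d_l)^2(d_j+d_l-\gamma)=0 .
\]
In other words, each $d_j$ is a root of the cubic
\[
T(d)=\mu_0d^3-\gamma\mu_0d^2-(\mu_2+A_{ki})d+\mu_3-\gamma\mu_2 .
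\]
Since $0=\sum_jb_jT(d_j)=2\mu_0T(0)$, zero is also a root. There are at least three distinct $d_j$, so there are exactly three and one of them is zero.

Label the three slopes so that $\zeta_{j_1}<\zeta_{j_2}<\zeta_{j_3}$. Their weighted mean must be $\zeta_{j_2}$, so
\[
A_{kj_1}x_{j_1}^2(\zeta_{j_2}-\zeta_{j_1})=A_{kj_3}x_{j_3}^2(\zeta_{j_3}-\zeta_{j_2}).
\]
This holds for each $k$. Dividing the equation for $k=3$ by that for $k=4$ gives $A_{3j_1}/A_{4j_1}=A_{3j_3}/A_{4j_3}$, which contradicts the distinctness of the quotients.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Take $(A_1,A_2,A_3,A_4)=(\Omega\Phi^2,\Omega,\Phi,I_n)$, $\alpha=1$ and $\alpha'=-2$, so that $F=\log R_X$. If $\min(p,n-p)\le2$, condition (b) of Theorem \ref{thm:det} holds.

Otherwise every $\phi_j$ is one of three positive numbers. Let $e_1,e_2,e_3$ be their elementary symmetric functions. Then $\phi_j^3-e_1\phi_j^2+e_2\phi_j-e_3=0$ and $e_1>\phi_j$, so
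\[
\phi_j^2=\frac{e_2\phi_j-e_3}{e_1-\phi_j},
\]
and condition (a) holds. In either case $V_p$ is attained at a paired design, and so equals $W_p$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:short}}

\begin{proof}
By \eqref{eq:R},
\[
\frac{R_X(\tO,\Omega)}{R_X(\tO,\tO)}=\frac{|X^\top\Omega\Phi^2X|}{|X^\top\Omega X|}\cdot\frac{|X^\top\Phi^{-1}X|}{|X^\top\Phi X|}.
\]
Condition (a) holds for $(\Omega\Phi^2,\Omega,\Phi,\Phi^{-1})$ with $\psi(t)=t$, so the maximum is attained at a paired design. A column with one nonzero entry contributes the factor $1$. A column supported on $\{i,j\}$ contributes
\[
\frac{(\tau+rL^2)(\tau+1/L)}{(\tau+r)(\tau+L)}=\frac{\tau+s^2/\tau+s^2L+1/L}{\tau+s^2/\tau+s^2/L+L}.
\]
This is a monotone function of $\tau+s^2/\tau\in[2s,\infty]$. Its values fill the interval with endpoints $\bar\kappa_{ij}$, attained at $\tau=s$, and $1$. Pairs with $\bar\kappa_{ij}<1$ can be omitted from a matching, so the formula follows.

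For the inequality, take $\tau=2s+L$ in \eqref{eq:pair}. Since $r=s^2/L$ and $L\ge1$,
\[
\tau+r=\frac{(s+L)^2}{L},\qquad \tau+rL^2\ge\frac{(sL+1)^2}{L},\qquad \frac{\tau+1}{\tau+L}\ge\frac12 .
\]
Hence $\kappa_{ij}\ge R_{ij}(2s+L)\ge\bar\kappa_{ij}/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Paired designs give the lower bound. The Gauss--Markov theorem \citep{aitken} gives $R_X(\tO,\tO)\le1$, so Proposition \ref{prop:short} implies
\begin{equation}\label{eq:four}
V_p\le\max_M\prod_{\{i,j\}\in M}\bar\kappa_{ij}\le4^qW_p .
\end{equation}

For the other constant, put $h=\frac12\log\Lambda$. If $h=0$ the two estimates coincide, so let $h>0$. Rescaling the weights does not change $R_X$, and we may write $\phi_j=\exp(x_j)$ with $|x_j|\le h$. Let
\[
b=1+2\cosh h,\qquad \psi(\phi)=\frac{b\phi-1}{b-\phi}.
\]
The numerator and denominator of $\psi$ are positive on $[e^{-h},e^h]$. For $\phi=e^x$ in this interval, put $\delta=\cosh h-\cosh x\ge0$. We have
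\begin{align*}
b\sinh(x/2)-\sinh(3x/2)&=2\delta\sinh(x/2),\\
b\cosh(x/2)-\cosh(3x/2)&=2(1+\delta)\cosh(x/2),
\end{align*}
and therefore
\[
\log\frac{\phi^2}{\psi(\phi)}=\log\frac{be^{x/2}-e^{3x/2}}{be^{-x/2}-e^{-3x/2}}
=2\artanh\left(\frac{\delta}{1+\delta}\tanh\frac x2\right).
\]
By the convexity of $\artanh$ on $[0,1)$, this has absolute value at most $|x|\delta$. Since $\sinh u\le u(\sinh h)/h$ on $[0,h]$,
\[
|x|\delta\le\frac{\sinh h}{2h}\,|x|(h^2-x^2)\le\frac{h^2\sinh h}{3\sqrt3}.
\]
Thus any two of the numbers $a_j=\phi_j^2/\psi(\phi_j)$ have ratio at most
\[
C_0=\exp\left(\frac{2h^2\sinh h}{3\sqrt3}\right)=\exp\left(\frac{(\Lambda-1)(\log\Lambda)^2}{12\sqrt{3\Lambda}}\right).
\]

Let $R_X^\psi$ be the last expression in \eqref{eq:R} with $\Omega\psi(\Phi)$ in place of $\Omega\Phi^2$. By Theorem \ref{thm:det}, it is maximized at a paired design $X_*$. By the Cauchy--Binet formula, $R_X/R_X^\psi$ is a weighted average of the products $\prod_{j\in S}a_j$ over sets $S$ of size $p$. Let $a_{\min}$ be the least of these products. One such set is obtained from another by exchanging at most $q$ elements, so all the products lie in $[a_{\min},C_0^qa_{\min}]$. For every $X$ it follows that
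\[
R_X\le C_0^qa_{\min}R_X^\psi\le C_0^qa_{\min}R_{X_*}^\psi\le C_0^qR_{X_*}\le C_0^qW_p .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:few}}

\begin{proof}
Theorem \ref{thm:exact} gives $V_1=\max_{i,j}\kappa_{ij}$. In part (a), every pair with $\kappa_{ij}>1$ meets $J$, by Proposition \ref{prop:pair}. A matching contains at most $d$ such pairs, so $V_1\le W_p\le V_1^d$. Theorem \ref{thm:exact} now gives both assertions.

In part (b), let $i,j\notin J$ with $\tw_i<\tw_j$. Then $\omega_i<\omega_j$ and $\omega_i/\tw_i\le\omega_j/\tw_j$, so $s^2=rL\le1$. It follows that $r(L+1)\le2$ and that $sL+1-(s+L)=(s-1)(L-1)\le0$. Hence $\kappa_{ij}=1$ and $\bar\kappa_{ij}\le1$, and the same is true when $\tw_i=\tw_j$. As before, $W_p\le V_1^d$. The first maximum in \eqref{eq:four} is attained at a matching with at most $d$ pairs, so $V_p\le4^dW_p$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:two}}

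\begin{proof}
Let $Z=\tO_2^{-1/2}X$. Substitution shows that
\[
H_X(\tO_m,\Omega)=H_Z(\tO_m\tO_2^{-1},\Omega\tO_2^{-1}),\qquad m=1,2.
\]
The ratio in the corollary is therefore $R_Z(\tO_1\tO_2^{-1},\Omega\tO_2^{-1})$, and $Z$ ranges over all designs as $X$ does. Theorems \ref{thm:exact} and \ref{thm:general} complete the proof.
\end{proof}

\end{document}
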